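# ALL SLICES FROM ONE MEASUREMENT: A GLIVENKO–CANTELLI THEOREM FOR BOSONIC STATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A state of light is determined by its quadrature distributions, the slices of its Wigner function. Different quadratures are incompatible, so a copy spent on one slice is lost to the others. A classical sample, by contrast, can be projected in every direction, and it estimates all projected distribution functions at once, whatever the underlying law. We prove that quantum states admit a guarantee of the same kind. One collective measurement on $\mathrm{poly}(m,\log(1/\varepsilon))/\varepsilon^2$ copies of an arbitrary $m$-mode state returns the distribution function of every quadrature with uniform error $\varepsilon$. No bound on energy, squeezing or rank is assumed, and the state need not be Gaussian. The dependence on $\varepsilon$ is optimal up to logarithms, while homodyne detection with adaptively chosen phases has no such guarantee at any finite budget. In particular, the entire quantum sliced Wasserstein embedding can be learned, each slice at its own scale. The main tool is a measurement that estimates the magnitudes of all quadratures simultaneously, up to multiplicative noise.

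## 1 INTRODUCTION

A homodyne detector selects one quadrature of an optical field and returns a sample of it. Together, the quadrature distributions determine the state (Vogel & Risken, 1989). Anonymous (2027) works with them directly, by collecting their quantile functions into an embedding whose geometry is a sliced Wasserstein distance. The price is paid in copies. Taking $n$ shots at each of $L$ phases costs $B=Ln$ copies and leaves the other phases undetermined. The resulting guarantee is of order $B^{-1/6}$, with a constant that depends on the moments of the state.

Classical sliced methods pay no such price. Half-spaces have finite VC dimension, so $O(D/\varepsilon^2)$ points in $\mathbb R^D$ determine all projected distribution functions to accuracy $\varepsilon$. This raises a basic question: can all slices of a quantum state be learned from a number of copies that does not depend on the state?

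There are reasons for doubt. The slices need not be projections of a probability measure. A squeezed component can be arbitrarily thin, and is then resolved only in an arbitrarily small range of phases. A state can superpose such components in many directions and at many scales.

We show that the answer is yes. Up to logarithms and a polynomial in the number of modes, all slices together cost as much as one. The proof replaces classical sample points by measured ones. Although the values of two quadratures cannot be measured jointly, their logarithms commute up to a bounded error. We use this to measure a phase-space point that reproduces the order of magnitude of every quadrature. These points yield a finite, state-dependent net of half-spaces, whose probabilities are then estimated by shadow tomography.

**Position relative to prior work.** Tomography of general bosonic states in trace distance needs an energy constraint and exponentially many copies in $m$ (Mele et al., 2024). Continuous-variable classical shadows also assume moment bounds (Becker et al., 2024). For Gaussian states, Bittel et al. (2025) reduced the energy dependence to a double logarithm, and covariant collective measurements remove it (Chen et al., 2026a;b). Those results use the stronger trace distance on a finite-dimensional family, whereas ours covers every state.

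Shadow tomography (Aaronson, 2018) now has dimension-free bounds for finite lists of observables (Jeronimo et al., 2026; Grewal et al., 2026), and we use one in the last step. It does not apply directly, because distinct half-space projections are at operator distance one and have no finite net. Magner & Padakandla (2023) study related questions on joint measurability in learning.

Several ingredients are borrowed. We normalize measurements by the derivative of the logarithm, as Beigi & Tomamichel (2024) do. We analyse them by Mellin diagonalization (Herbst, 1977) and analytic conjugation (Combes & Thomas, 1973). Our balanced norm is an operator version of the normalization of Tyler (1987) and Forster (2002). The net argument goes back to Vapnik & Chervonenkis (1971).

## 2 QUANTUM STATES AND HALF-SPACES

A state of $m$ modes is a density operator $\rho$ on $L^2(\mathbb R^m)$. Let $\mathbb V$ be the real span of $1,\hat q_1,\hat p_1,\dots,\hat q_m,\hat p_m$, and put $d=2m+1$. Every nonzero $X\in\mathbb V$ is self-adjoint with trivial kernel. It defines the *half-space projection* $H_X=\mathbf 1(X<0)$. An element $z$ of the dual space $\mathbb V^*$ is a phase-space point in homogeneous coordinates, and we write $X(z)$ for the pairing.

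For a unit vector $u\in\mathbb R^{2m}$, let $F_{\rho,u}$ be the distribution function of the quadrature $u\cdot(\hat q,\hat p)$. We compare states by the largest Kolmogorov distance between their slices,

$$\mathrm{KS}(\rho,\rho')=\sup_{u,x}|F_{\rho,u}(x)-F_{\rho',u}(x)|=\sup_{X\ne0}|\operatorname{tr}(\rho-\rho')H_X|. \tag{1}$$

This is a metric, invariant under all Gaussian unitaries. The sliced Wasserstein embedding of Anonymous (2027) is $\Phi(\rho)(u,t)=F_{\rho,u}^{-1}(t)$.

Throughout, $C$ denotes an absolute constant that may change between occurrences. Given an accuracy $0<\eta\le1/10$, "poly" denotes a quantity at most $(d\log(2/\eta))^C$.

## 3 UNIFORM LEARNING OF ALL SLICES

**Theorem 1** (Glivenko–Cantelli theorem for bosonic states)**.** *For every $m\ge1$ and $0<\varepsilon,\delta\le1/2$, there is a measurement on*

$$B\le C\,\big(m\log(2/\varepsilon)\big)^C\,\frac{\log(2/\delta)}{\varepsilon^2} \tag{2}$$

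*copies whose outcome is a state $\hat\rho$ such that, for every $m$-mode state $\rho$, $\mathrm{KS}(\hat\rho,\rho)\le\varepsilon$ with probability at least $1-\delta$.*

The measurement depends only on $m,\varepsilon,\delta$. The quadrature of interest can be chosen after the outcome is seen, and $\rho$ may have infinite energy.

**Corollary 1** (The whole embedding)**.** *Let $\varepsilon<1/4$. On the event of Theorem 1, for all $u$ and $\varepsilon<t<1-\varepsilon$,*

$$\Phi(\rho)(u,t-\varepsilon)\le\Phi(\hat\rho)(u,t)\le\Phi(\rho)(u,t+\varepsilon). \tag{3}$$

*Let $\hat\Phi$ be $\Phi(\hat\rho)$ with $t$ clipped to $[2\varepsilon,1-2\varepsilon]$. If slice $u$ has $q$th absolute central moment $\varsigma_u^q<\infty$, then for $1\le p<q$,*

$$\|\hat\Phi(u,\cdot)-\Phi(\rho)(u,\cdot)\|_{L^p(0,1)}\le C\varsigma_u\,\varepsilon^{1/p-1/q}. \tag{4}$$

Thus a squeezed slice is resolved relative to its own width. For one mode with bounded $q$th moments, Eq. (4) estimates the sliced 2-Wasserstein distance at rate $B^{-1/4+1/(2q)}$ up to logarithms, which improves on $B^{-1/6}$ when $q>6$. For a fixed number of quantile bins, the bin means converge at rate $B^{-1/2+1/(2q)}$ up to logarithms, uniformly in the phase.

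**Proposition 1** (Lower bounds)**.**

*(i) For $\varepsilon\le1/10$ and $\delta=1/3$, every measurement with the guarantee of Theorem 1 needs $B\ge m/(C\varepsilon^2)$.*

*(ii) For $m=1$, $\varepsilon=1/5$ and $\delta=1/3$, no fixed finite number of single-copy homodyne shots gives that guarantee, even with adaptive phases.*

Appendix D proves these three statements.

## 4 PHASE-SPACE GEOMETRY: MAGNITUDES AND WEDGES

Heterodyne detection produces a phase-space point with additive noise, which erases every feature below the vacuum scale. We need multiplicative noise. On $k$ copies, identify $X\in\mathbb V$ with the commuting tuple $(X^{(1)},\dots,X^{(k)})$, and let $|X|$ be its Euclidean length. Fix $s=1/32$.

**Proposition 2** (All magnitudes at once)**.** *There is a measurement on $k=1000d$ copies, with absolutely continuous outcome $z\in\mathbb V^*$, such that for every unit vector $\psi$ and every $X\ne0$,*

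$$\mathbb E_\psi|X(z)|^2\le C^d\,\||X|\psi\|^2,\qquad \mathbb E_\psi|X(z)|^{-s}\le C^d\,\||X|^{-s}\psi\|. \tag{5}$$

The measurement runs Gram–Schmidt orthogonalization for the operator-valued norm $|X|$. Each step selects a nearly shortest element of an affine subspace, and disturbs all other lengths by a bounded factor. Appendix A gives the construction.

Call a pair $X,X'$ *heavy* if $\operatorname{tr}\rho|H_X-H_{X'}|>\eta$. Classically, this says that the wedge where the signs differ has mass above $\eta$. Proposition 2 detects such a wedge when all $k$ copies fall into it, which may have probability only $\eta^k$. The next result restores the classical probability.

**Proposition 3** (One point per wedge)**.** *There are a number $1\le\Lambda\le e^{\mathrm{poly}}$ and a measurement on $\mathrm{poly}/\eta$ copies, with absolutely continuous outcome $z\in\mathbb V^*$, with the following property. For every $\rho$, every heavy pair $X,X'$ and all $c_1,\dots,c_d>0$,*

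$$\Pr\big(|c_jX'(z)-X(z)|\ge|X(z)|/\Lambda\ \text{ for all }j\big)\ge\eta/2. \tag{6}$$

A point inside the wedge satisfies these inequalities with $\Lambda=1$. To obtain them, we orthogonalize on a single target copy. The other copies supply a superposition of candidate hyperplanes, from which the target selects one that passes close to it. Appendices B and C give the proof.

## 5 ESTIMATION FROM COPIES

The points of Proposition 3 need not have the right signs, but suitable linear combinations of them do. Let $\mathbb V_0$ be the set of nonzero elements of $\mathbb V$ with rational coefficients.

**Proposition 4** (A measured net)**.** *A measurement on $\mathrm{poly}/\eta^2$ copies returns a set $\mathcal Z\subset\mathbb V^*$ of at most $e^{\mathrm{poly}}$ points such that, for every $\rho$, with probability at least $0.95$ no heavy pair in $\mathbb V_0$ has equal signs at all points of $\mathcal Z$.*

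There are at most $(2|\mathcal Z|+1)^d$ sign patterns on $\mathcal Z$. It remains to estimate one half-space probability per pattern, for which we use the following result.

**Shadow tomography** (Jeronimo et al., 2026, Theorem 1.2)**.** *Given $J\ge2$ operators $0\le E_j\le1$ on any finite-dimensional space, there is a measurement on $C\eta^{-2}\log J\log(J/\delta)$ copies that, for every $\rho$, estimates all $\operatorname{tr}\rho E_j$ within $\eta$ with probability at least $1-\delta$.*

Since $\log J$ is poly here, this step also costs $\mathrm{poly}/\eta^2$ copies.

## 6 DISCUSSION AND LIMITATIONS

Incompatibility of quadratures does not obstruct distribution-free learning of their laws. For a fixed number of modes, it costs at most logarithmic factors over the classical rate.

We have not optimized the polynomial in $m$, and our degree is far above the linear lower bound. We do not know whether the logarithms are necessary. The measurement is collective and non-Gaussian, and we give no efficient implementation. Finally, Theorem 1 concerns half-space probabilities. It gives no uniform control of trace distance, which is impossible without prior constraints.

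## A SELECTION INSTRUMENTS AND THE MAGNITUDE MEASUREMENT

**Conventions.** Sums and inequalities of positive operators are in the form sense, and $\|A\psi\|=\infty$ outside the domain $D(A)$. An instrument is an isometry into a vector-valued $L^2$ space over its outcomes. Operators on the system, which may depend on the outcomes, act fibrewise. All estimates allow additional spectator systems. Fix a Euclidean norm $\|\cdot\|$ on $\mathbb V$, and write $\ell_X=\log|X|$.

**Elementary estimates.** On $k$ copies, two elements $X,Y$ either commute strongly or are unitarily equivalent to $x$ and $-i\omega\nabla$ on vector-valued $L^2(\mathbb R^k)$, by the Stone–von Neumann theorem. In both cases

$$e^{it\cdot(X+Y)}=e^{it\cdot Y/2}e^{it\cdot X}e^{it\cdot Y/2}.$$

For $0<\sigma<1$, the function $|y|^{2\sigma}$ is a multiple of $\int|e^{it\cdot y}-1|^2|t|^{-k-2\sigma}dt$. Telescoping the product and applying Minkowski's inequality gives

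$$\Big\|\big|X+\textstyle\sum_aY_a\big|^\sigma\psi\Big\|\le\||X|^\sigma\psi\|+2\sum_a\||Y_a|^\sigma\psi\|. \tag{7}$$

For $\sigma=1$ this follows from the triangle inequality.

The same product formula shows that, for $\phi\in D(|X|)$ and real bounded $g$ with bounded continuous gradient,

$$\frac{d}{du}\langle\phi,g(Y+uX)\phi\rangle=\operatorname{Re}\langle\nabla g(Y+uX)\phi,X\phi\rangle. \tag{8}$$

Indeed, differentiate it and use Fourier inversion for Schwartz $g$. Then pass to bounded pointwise limits in the integrated identity.

In a Schwartz vector $\phi$, the densities of unit quadratures are bounded and decay rapidly, uniformly in the direction. Hence

$$\||Y|^{-p}\phi\|\le C_{\phi,p}\|Y\|^{-p}\qquad(0<2p<k). \tag{9}$$

**Lemma 1.** *For nonzero $X,Y$, the operator $Z(t,u)=|X|^{it}|Y|^{iu}|X|^{-it}|Y|^{-iu}$ extends analytically to $|\operatorname{Im}t|+|\operatorname{Im}u|<k/4$. There $Z=e^\Omega$ with $\|\Omega\|\le36|t||u|/k$.*

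*Proof.* If $X,Y$ commute, $Z=1$. Otherwise take $X=x$ and $Y=-i\nabla$, since $\omega$ cancels. For a spherical harmonic $\mathcal Y$ of degree $j$, the Mellin transform expands functions in $e_\tau=|x|^{-k/2+i\tau}\mathcal Y(x/|x|)$. The Fourier transform sends $e_\tau$ to $G(\tau)e_{-\tau}$, where

$$G(\tau)=i^{-j}2^{i\tau}\,\frac{\Gamma((j+k/2+i\tau)/2)}{\Gamma((j+k/2-i\tau)/2)}$$

(Stein & Weiss, 1971, Chapter IV). Thus $|X|^{it}e_\tau=e_{\tau+t}$ and $|Y|^{iu}e_\tau=G(\tau)G(\tau-u)^{-1}e_{\tau-u}$. So $Z$ is multiplication by

$$\frac{G(\tau)G(\tau+u-t)}{G(\tau+u)G(\tau-t)}=\exp\Big(-tu\int_0^1\!\!\int_0^1(\log G)''(\tau+au-bt)\,da\,db\Big).$$

In the stated region, the arguments $w$ of $\Gamma$ have real part at least $k/8$. There $|(\log\Gamma)''(w)|\le\sum_{n\ge0}(n+k/8)^{-2}\le72/k$, so $|(\log G)''|\le36/k$. □

Recall that for positive injective $A$, a vector $\phi$ lies in $D(A^\tau)$ exactly when $A^{it}\phi$ extends analytically and continuously to the strip between $\mathbb R$ and $\mathbb R-i\tau$. By this criterion, for real $t,u$ and $|p|,|\tau|<k/4$,

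$$|X|^{it}|Y|^{-p}|X|^{-it}=Z(t,ip)|Y|^{-p},\qquad \||X|^\tau|Y|^{iu}\psi\|\le e^{36|\tau u|/k}\||X|^\tau\psi\|. \tag{10}$$

The first identity includes equality of domains.

**Selection instruments.** Define $T\phi=(|Y|^{-p}\phi)_Y$, with values in an $L^2$ space over $Y$, in one of three settings. Here $\mathbb A\subset\mathbb V$ is an affine subspace not containing $0$.

- **(a)** $(k,p,\sigma)=(1000d,d,1)$, and $Y$ ranges over $\mathbb A$ with Lebesgue measure.
- **(b)** $(k,p,\sigma)=(1,s,s)$, and $Y\in\mathbb A$ is the outcome of a POVM $O$ on a separate reference system. That is, $T\phi=|Y|^{-s}\mathcal J\phi$, where $\mathcal J$ is a Naimark isometry of $O$.
- **(c)** $(k,p,\sigma)=(1,-s,s)$, and $Y$ ranges over a finite list of nonzero elements with counting measure.

On its maximal domain $T$ is closed and injective. It is densely defined, by Eq. (9) in the first two cases. Put $N=T^*T$ and $V_\lambda=T(N+\lambda)^{-1}$. Since $\int_0^\infty N(N+\lambda)^{-2}d\lambda=1$, the map $V\psi=(V_\lambda\psi)_{\lambda>0}$ is an instrument with outcome $(Y,\lambda)$.

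**Lemma 2** (Disturbance)**.** *In each setting, for $X\ne0$ and $|\tau|\le\sigma$,*

$$\||X|^\tau V\psi\|\le2\||X|^\tau\psi\|,\qquad\||X|^\tau(N+\lambda)^{-1}\psi\|\le2\lambda^{-1}\||X|^\tau\psi\|.$$

*Proof.* Let $U_t=|X|^{it}$. By Eq. (10), $U_tTU_t^*=Z_tT$, where $Z_t$ acts fibrewise as $Z(t,ip)$. Put $A_t=Z_{\bar t}^*Z_t$. For complex $|t|<2\sigma$, both operators are analytic, and Lemma 1 gives $\|Z_t-1\|\le0.08$ and $\|A_t-1\|\le0.17$.

For real $t$ we have $U_tNU_t^*=T^*A_tT$. The weak equation for $\phi=(T^*A_tT+\lambda)^{-1}\psi$ reads

$$\phi=(N+\lambda)^{-1}\psi-V_\lambda^*(A_t-1)T\phi.$$

Apply $T$, and note that $TV_\lambda^*=TT^*(TT^*+\lambda)^{-1}$ is a contraction. With $S_t=(1+TV_\lambda^*(A_t-1))^{-1}$ we obtain $T\phi=S_tV_\lambda\psi$. Hence

$$U_tV_\lambda U_t^*=Z_tS_tV_\lambda,\qquad U_t(N+\lambda)^{-1}U_t^*=(N+\lambda)^{-1}-V_\lambda^*(A_t-1)S_tV_\lambda.$$

The right sides are analytic for $|t|<2\sigma$. Moreover $\|Z_tS_t\|\le2$ uniformly in $\lambda$, and $\|V_\lambda\|^2\le1/(4\lambda)$. So $U_tVU_t^*$ and $\lambda U_t(N+\lambda)^{-1}U_t^*$ extend to this disc with norm at most 2. Conjugating by $U_{t'}$ for real $t'$ extends them to the strip $|\operatorname{Im}t|<2\sigma$. Now apply the domain criterion to $U_tV\psi=(U_tVU_t^*)U_t\psi$, and likewise to the resolvent. □

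**Lemma 3** (Near minimality)**.** *In setting (a), $\||Y|V\psi\|\le5\||X|\psi\|$ for every $X\in\mathbb A$.*

*In setting (b), let $h$ be a positive operator on the copy with $|Y|^{2s}\le h$ for all $Y$ in a nonempty set $\mathcal G$. If $\theta>0$ and $\psi$ lies in the range of $P=\mathbf 1(O(\mathcal G)\ge\theta)$, then*

$$\||Y|^sV\psi\|^2\le\theta^{-1}\|h^{1/2}\psi\|^2.$$

*Proof.* (a) Assume $\psi\in D(|X|)$. By Lemma 2, $\phi=(N+\lambda)^{-1}\psi\in D(|X|)$. For $\kappa>0$ let $g(y)=(\kappa+|y|^2)^{1-d}$ and $f(u)=\langle\phi,g(Y+uX)\phi\rangle$. Eq. (8) gives

$$|(\sqrt f)'|\le(d-1)\||Y+uX|^{-d}X\phi\|.$$

Also $f(u)\to0$ as $u\to\infty$, because $X+Y/u$ converges in law to $X$, which has no atom at zero. Integrating and letting $\kappa\to0$,

$$\||Y|^{1-d}\phi\|\le(d-1)\int_0^\infty\||Y+uX|^{-d}X\phi\|\,du.$$

Take $L^2(\mathbb A)$ norms and substitute $Y'=(Y+uX)/(1+u)\in\mathbb A$. Since $\dim\mathbb A\le d-1$,

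$$\||Y|T\phi\|\le(d-1)\int_0^\infty(1+u)^{(d-1)/2-d}du\;\|TX\phi\|=2\|TX\phi\|.$$

It remains to exchange $X$ and $|Y|^{-d}$. If they do not commute, represent $Y$ as $y$ and $X$ as a multiple of $\nabla$. For $\xi=|y|^{-d}\phi$ we have $|y|^{-d}\nabla\phi=\nabla\xi+d\,y|y|^{-2}\xi$. Hardy's inequality $\|\xi/|y|\|\le\frac2{k-2}\|\nabla\xi\|$ gives $\|TX\phi\|\le1.01\||X|T\phi\|$. Square, integrate over $\lambda$ and use Lemma 2.

(b) Here $\||Y|^sV\psi\|^2=\int\|(N+\lambda)^{-1}\psi\|^2d\lambda=\|N^{-1/2}\psi\|^2$. Since $|Y|^{-2s}\ge h^{-1}$ on $\mathcal G$, every $\phi\in D(T)$ satisfies $\|T\phi\|^2\ge\theta\|h^{-1/2}P\phi\|^2$. Therefore $|\langle\psi,\phi\rangle|\le\theta^{-1/2}\|h^{1/2}\psi\|\|T\phi\|$, and the claim follows by duality. □

**The sweep.** For $b=1,\dots,d$, choose measurably a nonzero $v_b\in\mathbb V^*$ annihilated by the earlier outcomes $Y_1,\dots,Y_{b-1}$. Then apply a selection instrument with

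$$\mathbb A_b=\{Y:Y(v_b)=1,\ Y(v_a)=0\text{ for }a<b\},$$

and call its outcome $Y_b$. The selections are all of type (a) or all of type (b). They produce dual bases $(Y_a)$ and $(v_a)$. Let $\psi_b$ be the dilated vector after $b$ selections.

Next, for each $a$ in turn, apply the *reading* $\phi\mapsto(\varphi(\ell_{Y_a}-y_a)\phi)_{y_a\in\mathbb R}$, where $\varphi^2$ is the standard normal density. Call the final vector $\xi$. Draw independent standard normal variables $g_a$ and output

$$z=\sum_ag_ae^{y_a}v_a.$$

This outcome is absolutely continuous.

**Lemma 4.** *For either sweep, any reference states, a unit input $\psi$, $X\neq0$, $|\tau|\le\sigma$ and any seminorm $\nu$ on $\mathbb V^*$,*

$$\||X|^\tau\xi\|\le C^d\||X|^\tau\psi\|,\qquad\mathbb E|X(z)|^{-s}\le C^d\||X|^{-s}\psi\|, \tag{11}$$

$$\mathbb E\,\nu(z)^{2\sigma}\le C^d\sum_a\|\nu(v_a)^\sigma|Y_a|^\sigma\psi_d\|^2. \tag{12}$$

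*Proof.* After a Fourier transform in $y_a$, a reading applies $|Y_a|^{iu}$ with Gaussian $u$. By Eq. (10), it increases each norm $\||X|^\tau\cdot\|$ by a factor at most $C$. With Lemma 2 this proves the first bound.

For every real $\ell$, we have $\int e^{2\tau(y-\ell)}\varphi(\ell-y)^2dy=e^{2\tau^2}$. Together with the disturbance bound for the other readings, this gives Eq. (12), and also $\|e^{-sy_a}|Y_a|^s\xi\|\le C^d$.

Given the quantum outcomes, $X(z)$ is centred normal with variance $R^2=\sum_ae^{2y_a}X(v_a)^2$. Since $X=\sum_aX(v_a)Y_a$, Eq. (7) gives in each fibre

$$\|\xi\|^2\le\||X|^{-s}\xi\|\,\||X|^s\xi\|\le2R^s\||X|^{-s}\xi\|\sum_a\|e^{-sy_a}|Y_a|^s\xi\|.$$

Divide by $R^s$, integrate over the outcomes, and apply Cauchy–Schwarz. This proves the second bound in Eq. (11), since $\mathbb E|g_1|^{-s}\le C$. □

**Proof of Proposition 2.** Use the sweep of type (a). The negative moment is in Eq. (11). For the positive moment, put

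$$S_b=\||X|\psi_b\|+\sum_{a\le b}\|X(v_a)|Y_a|\psi_b\|.$$

If $X(v_b)\ne0$, then $(X-\sum_{a<b}X(v_a)Y_a)/X(v_b)$ lies in $\mathbb A_b$. By Lemma 3 and Eq. (7), the new term of $S_b$ is at most $10S_{b-1}$. By Lemma 2, the old terms at most double. So $S_d\le12^d\||X|\psi\|$, and Eq. (12) with $\nu(z)=|X(z)|$ finishes the proof. □

## B COMPARING INCOMPATIBLE MEASUREMENTS

**An order relation.** A *variable* is a real function of the outcome of a positive-operator-valued measure $M$ whose total effect is at most 1. We call this total effect the *mass* of the variable. A self-adjoint operator is a variable through its spectral measure. For variables $(M,a)$ and $(M',b)$ on the same space, write $a\preceq_\beta b$ if

$$\|M(a\ge t+r)^{1/2}M'(b\le t)^{1/2}\|\le e^{1-r/\beta}\qquad\text{for all }t,r\in\mathbb R. \tag{13}$$

This norm is at most one. Hence a bound $De^{-cr}$ for $r\ge0$, with $D\ge1$, implies Eq. (13) with $\beta=(1+\log D)/c$.

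If $L$ is self-adjoint and $a\preceq_\beta L\preceq_\beta b$, then $a\preceq_{4\beta}b$. To see this, insert $\mathbf 1(L\le t+r/2)+\mathbf 1(L>t+r/2)$ between the two factors.

We omit $\beta$ when it is poly. Markov's inequality turns moment bounds into such relations. For example, Eq. (5) gives

$$\log|X(z)|\preceq\ell_X\preceq\log|X(z)|. \tag{14}$$

**Lemma 5** (Comparison)**.** *Let $a_j,b_j$, $j\le J$, be outcome functions of one normalized POVM $M$. Let $w$ be a variable of mass $E$ with $a_j\preceq_\beta w\preceq_\beta b_j$ for all $j$. Then for $r\ge0$,*

$$E\le E^{1/2}\le M(a_j-b_j<r\text{ for all }j)+15Je^{-r/(4\beta)}.$$

*Proof.* Rescale so that $\beta=1$. Let $A_j=\{a_j-b_j\ge r\}$, and let $\mathcal J,\mathcal J'$ be contractions dilating the two POVMs. Split $\mathbf 1_{A_j}\mathcal J\mathcal J'^*$ into blocks indexed by $i=\lfloor a_j\rfloor$ and $l=\lfloor w\rfloor$. The first relation bounds a block by $e^{2-(i-l)}$. On that block $b_j\le i+1-r$, so the second relation bounds it by $e^{2-r+(i-l)}$. Summing the smaller bound over the diagonals $i-l=\text{const}$ gives

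$$\|M(A_j)^{1/2}E^{1/2}\|\le24e^{-r/2}.$$

The same number bounds $\|E^{1/4}M(A_j)E^{1/4}\|=\|M(A_j)^{1/2}E^{1/2}M(A_j)^{1/2}\|$. So for $A=\bigcup_jA_j$, the norm $\alpha=\|E^{1/4}M(A)^{1/2}\|$ is at most $\min(1,5Je^{-r/4})$. For unit $\psi$, inserting $M(A^c)+M(A)$ gives $\|E^{1/4}\psi\|\le\|M(A^c)^{1/2}\psi\|+\alpha$. Square this inequality. □

The next two lemmas concern a single copy.

**Lemma 6** (Wedges)**.** *Let $\Delta=H_X-H_{X'}\ne0$. There is a variable $w_\Delta$ of mass $\Delta^2$ such that $\ell_X\preceq w_\Delta\preceq\ell_{cX'-X}$ for every $c>0$.*

*Proof.* Let $w_\Delta$ be the outcome of $\Delta\,\mathbf 1(\ell_X\in\cdot)\,\Delta$. The Hilbert transform is bounded on $L^2(|x|^{1/2}dx)$ (Hunt et al., 1973). Hence, for all nonzero $Y,W\in\mathbb V$,

$$\||Y|^{1/4}H_W\psi\|\le C\||Y|^{1/4}\psi\|. \tag{15}$$

This gives $\|\mathbf 1(\ell_X\ge t+r)\Delta\mathbf 1(\ell_X\le t)\|\le Ce^{-r/4}$, which is the first relation.

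For the second, absorb $c$ into $X'$ and put $Y=X'-X$. By scaling, it suffices to show for $R\ge1$ that

$$\|\mathbf 1(|X|\ge R)\Delta\mathbf 1(|Y|\le1)\|\le CR^{-1/8}.$$

By the symmetry $(X,X')\mapsto(-X,-X')$, we need only treat $\mathbf 1(X\ge R)\Delta=-\mathbf 1(X\ge R)H_{X'}$.

Take a unit $\psi$ in the range of $\mathbf 1(|Y|\le1)$. Set $\xi=H_{X'}\psi$ and

$$\xi'=(1\pm iY/\sqrt R)^{-1}\xi=\int_0^\infty e^{-u}e^{\mp iuY/\sqrt R}\xi\,du.$$

These unitaries translate $X'$ in one direction, or commute with it. We choose the sign so that $\xi'$ stays in the range of $H_{X'}$. Then $\|Y\xi'\|\le\sqrt R$, and Eq. (15) gives $\|\xi-\xi'\|\le CR^{-1/8}$.

Let $g$ increase smoothly from 0 on $(-\infty,0]$ to 1 on $[R,\infty)$, with $g'\le2/R$. Since $g(X')\xi'=0$, integrating Eq. (8) along $X'-uY$ gives $\langle\xi',g(X)\xi'\rangle\le2R^{-1/2}$. Thus $\|\mathbf 1(X\ge R)\xi\|\le CR^{-1/8}$. □

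**Lemma 7** (A balanced norm)**.** *Let $\rho$ be a finite mixture of Schwartz vectors, let $X_0\ne0$, and let $0<\gamma<1/d$. There is a basis $X_1,\dots,X_d$ of $\mathbb V$ with the following properties. Put*

$$h=\sum_{a=0}^d|X_a|^{2s},\qquad L=\frac{\log h}{2s},\qquad\|z\|_*=\max_{0\le a\le d}|X_a(z)|,$$

*and write $\|\cdot\|_*$ also for the dual norm on $\mathbb V$.*

*(i) There is a variable $w_0$ with $L\preceq w_0\preceq\ell_{X_0}$ whose mass has expectation $1-d\gamma$ in $\rho$.*

*(ii) For every $Y$ with $\|Y\|_*=1$, there is a variable $w_Y$ with $L\preceq w_Y\preceq\ell_Y$ whose mass has expectation at least $\gamma/(8d^2)$.*

*Proof.* Maximize $\gamma\log|\det(X_1,\dots,X_d)|-\operatorname{tr}\rho L$ over bases. By Eq. (7), nearby bases have operators $h$ within a factor $1+o(1)$ of each other. Operator monotonicity of the logarithm then makes the objective continuous. Monotonicity, Jensen's inequality and Eq. (9) give

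$$\operatorname{tr}\rho L\ge\log\max_{0\le a\le d}\|X_a\|-C_\rho.$$

Since $\gamma d<1$, superlevel sets are compact, and a maximizer exists.

For this basis define

$$M_Y(d\lambda)=(h+\lambda)^{-1}|Y|^{2s}(h+\lambda)^{-1}d\lambda,\qquad e(Y)=\operatorname{tr}\rho M_Y((0,\infty)).$$

The measure $\sum_{a=0}^dM_{X_a}=h(h+\lambda)^{-2}d\lambda$ has total effect 1.

Replace one $X_a$, $a\ge1$, by an element $W$ whose $a$th coordinate is $x\ne0$, and call the new operator $h'$. The variational formula for an inverse, tested on $\phi=(h+\lambda)^{-1}\psi$, gives

$$\langle\psi,[(h+\lambda)^{-1}-(h'+\lambda)^{-1}]\psi\rangle\le\langle\phi,(h'-h)\phi\rangle.$$

Integrating over $\lambda$ and using maximality,

$$\gamma\log|x|^{2s}\le\operatorname{tr}\rho(\log h'-\log h)\le e(W)-e(X_a). \tag{16}$$

Taking $W=xX_a$ with $x$ on either side of 1 shows that $e(X_a)=\gamma$. Hence $e(X_0)=1-d\gamma$.

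The unit ball of $\mathbb V$ is the convex hull of $\pm X_0,\dots,\pm X_d$. So if $\|Y\|_*=1$, some coordinate $x$ of $Y$ has $|x|\ge1/d$. Eq. (16) applied to $W=Y/x$ gives $e(Y)\ge\gamma|x|^{2s}\ge\gamma/d$. Eq. (7) gives $|Y|^{2s}\le4(d+1)h\le8d\,h$.

Let $w_0$ and $w_Y$ be the function $(\log\lambda)/(2s)$ for the measures $M_{X_0}$ and $M_Y/(8d)$. Both measures assign at most $\lambda_0/(h+\lambda_0)$ to $\{\lambda\le\lambda_0\}$, which proves $L\preceq w_0$ and $L\preceq w_Y$.

Finally, let $Y\ne0$ be arbitrary and let $\psi$ be a unit vector in the range of $\mathbf 1(|Y|^{2s}\le\lambda_0)$. Lemma 2 in setting (c), where $N=h$, gives

$$\langle\psi,M_Y(\lambda\ge R\lambda_0)\psi\rangle\le\int_{R\lambda_0}^\infty4\lambda_0\lambda^{-2}d\lambda=4/R.$$

This proves the remaining relations. □

## C PROOF OF THE WEDGE GUARANTEE

This appendix proves Proposition 3.

**The measurement.** Let $k=1000d$. A *batch* consists of $n$ copies. Let $O_1$ be the POVM on a batch that applies Proposition 2 to a uniformly random subset of $k$ copies.

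Run the sweep of type (b) on one target copy. At step $b$, the reference consists of $d-1$ fresh batches, and $O$ is the following image of $O_1^{\otimes(d-1)}$. Given points $z_1,\dots,z_{d-1}$, let $W\in\mathbb V$ vanish at all of them and satisfy $W(v_b)=1$. By absolute continuity, $W$ almost surely exists and is unique. The outcome is

$$Y=W-\sum_{a<b}W(v_a)Y_a\in\mathbb A_b. \tag{17}$$

The POVM $O$ is not performed on its own. It enters the selection through its dilation.

Put

$$\gamma=\frac{\eta}{4d},\qquad K=2n^k,\qquad\theta=\Big(\frac{\eta}{20d}\Big)^2K^{-d}.$$

Taking $n=\lceil Cd^5\eta^{-1}\log(d/\eta)\rceil$ with $C$ large ensures

$$n\gamma/(8d^2)\ge2k,\qquad e^{-n\gamma/(64d^2)}\le\theta/4. \tag{18}$$

The measurement uses $1+d(d-1)n$ copies and depends only on $d$ and $\eta$.

Heaviness is an open condition on $\rho$, and the probability in Eq. (6) is continuous in $\rho$. So we may assume that $\rho$ is a finite mixture of Schwartz vectors. For the analysis only, apply Lemma 7 with $X_0=X$.

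**Step 1: a batch contains a point away from any given hyperplane.** Fix $Y$ with $\|Y\|_*=1$, and let $E$ be the mass of $w_Y$. On $k$ copies, take the product measure and the variable $w=\max_iw_Y^{(i)}$, whose mass is $E^{\otimes k}$.

On one copy, $|X_a|^{2s}\le h$ implies $\ell_{X_a}\preceq L$, and hence $\ell_{X_a}\preceq w_Y\preceq\ell_Y$. On $k$ copies, each $\ell$ lies between $\max_i\ell^{(i)}$ and $\max_i\ell^{(i)}+\log k$. The effect of "the maximum is at least $t$" is at most the sum of the $k$ individual effects. The effect of "the maximum is at most $t$" is at most each individual one. Therefore $\ell_{X_a}\preceq w\preceq\ell_Y$ also holds on $k$ copies.

By Eq. (14), $\log|X_a(z)|\preceq w\preceq\log|Y(z)|$ for the POVM $M$ of Proposition 2. Lemma 5 gives $\Lambda_1=e^{\mathrm{poly}}$ such that

$$E^{\otimes k}\le M(\mathcal G_Y)+\frac{\theta}{2K},\qquad\mathcal G_Y=\{z:\|z\|_*\le\Lambda_1|Y(z)|\}.$$

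Let $F$ be the effect that at least $k$ copies in the batch pass the test $E$. A union bound over subsets gives

$$F\le\sum_{|I|=k}E^{\otimes I}\le\tfrac K2\,O_1(\mathcal G_Y)+\tfrac\theta4.$$

Let $\Psi$ purify $\rho^{\otimes n}$, and put $\Pi=|\Psi\rangle\langle\Psi|$. Lemma 7(ii), Chernoff's bound and Eq. (18) give $\langle\Psi,(1-F)\Psi\rangle\le\theta/4$. Thus $|\langle\Psi,\phi\rangle|\le\|F^{1/2}\phi\|+\sqrt{\theta/4}\,\|\phi\|$ for all $\phi$, and

$$\Pi\le2F+\theta/2\le K\,O_1(\mathcal G_Y)+\theta. \tag{19}$$

**Step 2: the reference contains a good hyperplane.** Fix the outcomes before step $b$. Let $\mathcal G^{(j)}$ be the set of $(z_1,\dots,z_j)$ such that, for every $i\le j$,

$$\|z_i\|_*\le\Lambda_1\operatorname{dist}_*\big(z_i,\operatorname{span}(v_b,z_1,\dots,z_{i-1})\big).$$

Let $j\le d-1$. Given admissible earlier points, the set of admissible $z_j$ contains $\mathcal G_Y$ for any unit $Y$ annihilating the span. So Eq. (19) yields

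$$O_1^{\otimes(j-1)}(\mathcal G^{(j-1)})\otimes\Pi\le K\,O_1^{\otimes j}(\mathcal G^{(j)})+\theta.$$

By induction, $\Pi^{\otimes j}\le K^jO_1^{\otimes j}(\mathcal G^{(j)})+\theta\sum_{i<j}K^i$.

On $\mathcal G^{(d-1)}$, expand any vector in the basis $v_b,z_1,\dots,z_{d-1}$ and remove its components from last to first. Each removal increases its norm by a factor at most $1+\Lambda_1$. The coefficient of $v_b$ is given by $W$, so

$$\|W\|_*\|v_b\|_*\le\Lambda_2:=(1+\Lambda_1)^d.$$

Let $\mathcal G\subset\mathbb A_b$ be the image under Eq. (17) of all $W$ with $W(v_b)=1$ that obey this bound. We have shown

$$\Pi^{\otimes(d-1)}\le K^{d-1}(O(\mathcal G)+\theta).$$

Put $P=\mathbf 1(O(\mathcal G)\ge\theta)$. Evaluating this inequality on $(1-P)\Psi^{\otimes(d-1)}$ gives

$$\|(1-P)\Psi^{\otimes(d-1)}\|^2\le2\theta K^{d-1}\le\big(\eta/(20d)\big)^2.$$

At every step, replace the fresh reference vector by its normalized projection under $P$. This changes all outcome probabilities by at most $\eta/20$ in total. We analyse the modified sweep, which is an instrument on the target copy.

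**Step 3: the output is not too large.** Put $h_b=h+\sum_{a\le b}\|v_a\|_*^{2s}|Y_a|^{2s}$. For $Y\in\mathcal G$, Eq. (17) writes $\|v_b\|_*Y$ as a combination of $X_0,\dots,X_d$ and the elements $\|v_a\|_*Y_a$, $a<b$. There are at most $2d$ terms, with coefficients of modulus at most $\Lambda_2$. By Eq. (7),

$$\|v_b\|_*^{2s}|Y|^{2s}\le8d\Lambda_2\,h_{b-1}.$$

Lemmas 2 and 3 now give, for every target vector $\psi$,

$$\|h_b^{1/2}\psi_b\|^2\le(4+8d\Lambda_2/\theta)\,\|h_{b-1}^{1/2}\psi_{b-1}\|^2.$$

By Eq. (12), $\mathbb E_\psi\|z\|_*^{2s}\le e^{\mathrm{poly}}\|h^{1/2}\psi\|^2$. Hence $\log\|z\|_*\preceq L$.

**Step 4: comparison with the wedge.** After the sweep, measure $\ell_X$ on the target and call the result $y$. This does not affect the law of $z$. By Eq. (11), $y\preceq\ell_X\preceq y$, and $\ell_Y\preceq\log|Y(z)|$ for every $Y\ne0$.

Put $D_j=c_jX'-X$, which is nonzero because the pair is heavy. Lemmas 6 and 7 give

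$$y\preceq w_\Delta\preceq\log|D_j(z)|,\qquad\log\|z\|_*\preceq w_0\preceq y.$$

Apply Lemma 5 to both chains, with $r=\mathrm{poly}$ large enough that each error term is at most $\eta/20$. For a target in the state $\rho$,

$$\Pr\big(y<\log|D_j(z)|+r\text{ for all }j\big)\ge\operatorname{tr}\rho|\Delta|-\eta/20,$$

$$\Pr\big(\log\|z\|_*<y+r\big)\ge1-\eta/4-\eta/20.$$

Both events occur with probability at least $0.65\eta$. On their intersection, $|X(z)|\le\|z\|_*\le e^{2r}|D_j(z)|$ for all $j$. Undoing the replacement in Step 2 proves Eq. (6) with $\Lambda=e^{2r}$. □

## D PROOFS OF THE ESTIMATION STATEMENTS

**Proof of Proposition 4.** A *group* consists of $\lceil6d/\eta\rceil$ independent points from Proposition 3. Almost surely, any $d+1$ of them have nonzero multiples $w_0,\dots,w_d$ with $\sum_iw_i=0$. Fix one such choice for each subset. Enlarge the group by adding all points

$$w_i-tw_j,\qquad t\in(3\Lambda)^{-1}\mathbb Z,\quad|t|\le d+1.$$

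The enlarged group has at most $e^{\mathrm{poly}}$ points. We claim that, for each heavy pair, it contains a point with $X(z)X'(z)<0$ with probability at least $1/2$.

Scan the original points and compute $\varrho=X'(z)/X(z)$. If $\varrho<0$, stop with success. Otherwise accept the point if $|\varrho/\varrho_i-1|\ge1/\Lambda$ for all previously accepted ratios $\varrho_i$, and stop after $d+1$ acceptances. By Eq. (6) with $c_i=1/\varrho_i$, the expected length of an unlimited scan is at most $1+2d/\eta$. So the scan ends within the group with probability at least $1/2$.

Suppose it accepts $d+1$ points. Their ratios are positive and satisfy $|\varrho_i/\varrho_j-1|\ge1/(2\Lambda)$ for all $i\ne j$. Let $i,j$ index the largest and second largest values of $|X(w_\cdot)|$. Since $\sum_aX(w_a)=0$, the number $t_0=X(w_i)/X(w_j)$ has modulus in $[1,d]$. With $t_1=t_0\varrho_i/\varrho_j$,

$$X(w_i-tw_j)\,X'(w_i-tw_j)=\varrho_jX(w_j)^2(t_0-t)(t_1-t).$$

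As $|t_1-t_0|\ge1/(2\Lambda)$, an allowed $t$ lies strictly between $t_0$ and $t_1$. This proves the claim.

Let $\mathcal Z$ be the union of $J\ge16$ independent enlarged groups. We use the double-sampling bound (Blumer et al., 1989): for a countable class of events of probability at least $1/2$, the chance that some event contains none of $J$ independent samples is at most $2S\,2^{-J/4}$. Here $S$ bounds the number of traces of the class on $2J$ samples.

In our case a sample is an enlarged group, and the events are indexed by heavy pairs in $\mathbb V_0$. A trace is determined by the signs of $X$ and $X'$ on at most $2Je^{\mathrm{poly}}$ points. So $S\le(4Je^{\mathrm{poly}}+1)^{2d}$, and $J=\mathrm{poly}$ makes the failure probability at most $0.05$. The total cost is $\mathrm{poly}/\eta^2$ copies. □

**Proof of Theorem 1.** We first extend the quoted shadow tomography bound to infinite dimension. Compress the effects by finite-rank projections $P_i\uparrow1$. Apply the bound at accuracy $\eta/4$, round the estimates to a fixed finite grid within $\eta/4$, and complete each POVM on the orthogonal complement. These POVMs share a finite outcome set, so they have a weak operator limit point. The limit has accuracy $\eta/2$ on states supported in some $P_i$. By density it has accuracy $\eta$, with the same confidence, on all states.

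Set $\eta=\varepsilon/15$ and apply Proposition 4. Choose one representative in $\mathbb V_0$ for each sign pattern that $\mathbb V_0$ realizes on $\mathcal Z$. On $\mathrm{poly}/\eta^2$ fresh copies, estimate their half-space probabilities within $\eta$, with confidence $0.95$. Let $\hat f(X)$ be the estimate for the representative of $X$. With probability at least $0.9$,

$$\sup_{X\in\mathbb V_0}|\hat f(X)-\operatorname{tr}\rho H_X|\le2\eta.$$

Fix a sequence of states that is dense in trace norm. Output its first member whose half-space probabilities are within $3\eta$ of $\hat f$ on $\mathbb V_0$, or the vacuum if there is none. On the good event such a member exists.

The law of $X$ depends weakly continuously on $X\ne0$ and has no atom at zero. So half-space probabilities are continuous in $X$, and the output is within $5\eta$ of $\rho$ in KS.

Repeat $O(\log(2/\delta))$ times, and return an output within $10\eta$ of more than half of the outputs. By Hoeffding's inequality, with probability at least $1-\delta$ one exists and is within $15\eta=\varepsilon$ of $\rho$. □

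**Proof of Corollary 1.** Eq. (3) follows by inverting $|F_{\hat\rho,u}-F_{\rho,u}|\le\varepsilon$.

For Eq. (4), centre the slice, let $Q$ be its quantile function, and put $A=\varsigma_u\varepsilon^{-1/q}$. Markov's inequality gives $|Q|\le A$ on $[\varepsilon,1-\varepsilon]$, so $|\hat\Phi|\le A$. On $[2\varepsilon,1-2\varepsilon]$, the error is at most $Q(t+\varepsilon)-Q(t-\varepsilon)$. This function is at most $2A$ and has integral at most $4\varepsilon A$, so its $L^p$ norm is at most $CA\varepsilon^{1/p}$. On the remaining set, of measure $4\varepsilon$, Hölder's inequality bounds the $L^p$ norms of $Q$ and $\hat\Phi$ by the same quantity. □

**Proof of Proposition 1.** (i) Coherent states with means $\mu,\mu'\in\mathbb R^{2m}$ are at distance $\operatorname{erf}(\|\mu-\mu'\|/2)$. The ball of radius $10\varepsilon$ contains $4^m$ means at mutual distance at least $5\varepsilon$. The corresponding states are more than $2\varepsilon$ apart, so an accurate estimate identifies the mean. Fano's inequality then requires mutual information at least $(m/3)\log2$.

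A passive unitary turns $B$ copies into vacua and one $m$-mode coherent state with mean photon number at most $50B\varepsilon^2$. By Holevo's bound, the information is at most $m\,g(50B\varepsilon^2/m)$, where $g(x)=(x+1)\log(x+1)-x\log x$. Hence $B\varepsilon^2/m\ge1/C$.

(ii) A vacuum squeezed by $\zeta\ge1$ along the axis $\phi$ has variance

$$\tfrac12\big(e^{-2\zeta}\cos^2(\vartheta-\phi)+e^{2\zeta}\sin^2(\vartheta-\phi)\big)$$

at phase $\vartheta$. Comparing the slices at $\vartheta=\phi$ shows that there are at least $e^{2\zeta}/C$ axes whose states are pairwise more than $2/5$ apart in KS. Draw one of them uniformly.

Whatever the history and the chosen phase, the sign of a shot carries no information. The logarithm of its modulus is a signal confined to an interval of length $2\zeta$, plus independent noise distributed as the log-modulus of a standard normal. By the maximum entropy bound at given variance, each shot gives at most $\log(C\zeta)$ information. Fano's inequality forces $B\ge\zeta/\log(C\zeta)$ for all large $\zeta$, which no finite $B$ satisfies. □
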